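\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\T{^{\rm T}}
\def\I{\mathcal I}
\def\Eo{E^\circ}
\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{The Exact Efficiency Bound for Post-randomization Data\\ Without Independence Across Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tian and Zhao found the semiparametric efficiency bound for a parameter defined by estimating equations when a categorical variable is post-randomized with an invertible matrix, independently across records. We remove the independence assumption and allow categorical, continuous and mixed variables. Each record keeps exactly the prescribed transition law. The dependence is measured by $\Lambda$, the extra information that it discloses, summed over all records. We prove an explicit local asymptotic minimax bound for every $\Lambda$. In the setting of Tian and Zhao it equals their bound at $\Lambda=0$, and it decreases to the bound for unperturbed data as $\Lambda\to\infty$. Whenever an unbiased corrected score exists, the bound for each $\Lambda>0$ is attained by the model-agnostic estimator under one mechanism that does not depend on the data distribution. For randomized response, we also locate a sharp threshold in the differential privacy parameter. An increase of $o(n^{-1/2})$ cannot improve on the known bound, whereas any increase of larger order than $n^{-1/2}$ suffices for oracle efficiency.
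\end{abstract}

\section{Introduction}

\subsection{Background}

In the post-randomization method (PRAM) of Gouweleeuw et al.\ (1998), an agency replaces a sensitive value $Y_i$ by a random value $Y_i^*$, drawn from a published transition law $P(\cdot\mid Y_i)$. The other variables $X_i$ are released unchanged. An analyst then uses the released file to estimate a parameter $\beta$ of the law of $(X,Y)$.

The agency holds the whole file when it adds the noise. It can therefore coordinate the perturbations so that their errors cancel, while every record still follows $P$. Coordination has a cost, because the other released values now carry some information about $Y_i$. This paper determines how much accuracy can be gained at a given cost.

\subsection{Existing Work and Motivations}

Tian and Zhao (2024, Theorem 1 and Proposition 1) considered the solution $\beta$ of $E\{U(X,Y;\beta)\}=0$ and an invertible matrix $P$. They showed that applying $P^{-1}$ to $U$ gives the efficient influence function, and they computed the resulting loss relative to the unperturbed data. Kormos and van der Vaart (2026) obtained efficient estimators for a class of rate-double-robust parameters. They cover invertible matrices and, on general spaces, kernels that either keep a value or replace it by pure noise. For independent perturbations by a general kernel, the information bound follows from van der Vaart (1991). Steinberger (2024) optimized the bound over sequentially interactive locally private mechanisms in one-parameter models.

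Dependent perturbations were studied by Zheng et al.\ (2025). They correlate binary randomized responses within secret pairs, keep the marginal probabilities, and reduce the variance of a frequency estimator. These works leave three gaps.
\begin{enumerate}
\item \textbf{Independence}: the efficiency bounds do not cover a mechanism that sees several original records at once.
\item \textbf{Scope}: the pairing construction concerns one binary frequency. Tian and Zhao also list continuous and mixed variables as open directions.
\item \textbf{Optimality}: to our knowledge, the best accuracy available from dependent noise with prescribed margins has not been determined, even for a proportion.
\end{enumerate}

\subsection{Related Work}

We measure disclosure by conditional mutual information given all other records, as in Cuff and Yu (2016). Farokhi and Sandberg (2019) studied the related problem of choosing additive noise to minimize Fisher information. Smith (2011) showed that a trusted curator can privately release a given asymptotically normal statistic at no first-order cost. Here the curator must instead release a whole file with a prescribed transition law.

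Our mechanism borrows the idea of balancing from survey sampling (Deville and Till\'e, 2004) and rerandomization (Morgan and Rubin, 2012). Its variance has the ridge form that also appears in Harshaw et al.\ (2024), and its tuning step is a variant of subsample-and-aggregate (Nissim et al., 2007). The lower bound uses Stein's leave-one-out expansion and the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

\subsection{Overview}

We address the three gaps as follows.
\begin{enumerate}
\item \textbf{Dependent Mechanisms}: Theorem~\ref{th:main} gives a lower bound at every level of disclosure. It contains the bound of Tian and Zhao and extends it to all mechanisms whose extra disclosure vanishes.
\item \textbf{General Variables and Parameters}: the bound holds for every transition kernel and for vector parameters, with no model for the data.
\item \textbf{Sharpness}: Proposition~\ref{pr:attain} attains the bound, including its constant. Theorem~\ref{th:dp} gives the threshold under differential privacy.
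\end{enumerate}
Section~\ref{sec:two} sets up the problem, and Section~\ref{sec:three} presents the mechanism and the results. Section~\ref{sec:four} evaluates the bound in an example, and Section~\ref{sec:five} discusses limitations. All proofs are in the supplementary materials at the end of the paper.

\section{Understanding the Role of Independence}\label{sec:two}

\subsection{Problem Setting}

All variables take values in standard Borel spaces. The original records $W_i=(X_i,Y_i)$, $i=1,\dots,n$, are independent with law $F$, and $P(dy^*\mid y)$ is a known Markov kernel. Put $O_i=(X_i,Y_i,Y_i^*)$ and
\[
(Pg)(x,y)=\int g(x,y,y^*)\,P(dy^*\mid y).
\]
A \emph{mechanism} $Q_n$ is a Markov kernel from $(x_{1:n},y_{1:n})$ to $y^*_{1:n}$ whose $i$th marginal is $P(\cdot\mid y_i)$, for every $i$ and every input. A \emph{scheme} is a sequence $(Q_n)$. The analyst knows the scheme and observes $(X_{1:n},Y^*_{1:n})$. Under any mechanism, each $O_i$ has law $F\otimes P$. Expectations of functions of one record refer to $F_0\otimes P$ unless indicated otherwise.

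The parameter solves $E_F\{U(W;\beta)\}=0$, where $U$ is $\mathbb R^d$-valued and $\beta$ lies in a compact convex set $\mathcal B\subset\mathbb R^d$. We use two conditions. The lower bounds need only the first.
\begin{itemize}
\item[(C1)] Under $F_0$ there is a unique root $\beta_0$, and it is interior to $\mathcal B$. The function $U$ is continuously differentiable in $\beta$, with $E\sup_\beta(|U|^2+|\partial_\beta U|^2)<\infty$. The matrix $\Omega=E\,\partial_\beta U(W;\beta_0)$ is nonsingular.
\item[(C2)] There is a known \emph{corrected score} $\phi(x,y^*;\beta)$ with $P\phi=U$ identically. It is continuously differentiable in $\beta$, with $E\sup_\beta(|\phi|^2+|\partial_\beta\phi|^2)<\infty$ and $E|\phi(X,Y^*;\beta_0)|^{2+\nu}<\infty$ for some $\nu\in(0,1]$.
\end{itemize}

Corrected scores are familiar from measurement error models (Nakamura, 1990). If $P$ is a matrix of full column rank, apply any left inverse to the values of $U$. For square $P$, this is the function of Tian and Zhao. If $Y^*$ is $Y$ plus Laplace noise of scale $b$, take $\phi=U-b^2\partial_y^2U$ evaluated at $y^*$, provided $U$ is twice continuously differentiable in $y$ with polynomially bounded derivatives. For mixed variables perturbed coordinatewise, compose these operations.

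The model-agnostic estimator $\wh\beta$ minimizes $|\sum_i\phi(X_i,Y_i^*;\beta)|$ over $\mathcal B$.

\subsection{Why Is the Existing Bound Tied to Independence?}

Write $\psi=-\Omega^{-1}U(\cdot;\beta_0)$ and $e=-\Omega^{-1}(\phi-U)(\cdot;\beta_0)$, so that $Pe=0$. For independent PRAM, and for the schemes constructed below,
\begin{equation}\label{eq:expand}
\sqrt n(\wh\beta-\beta_0)=\frac1{\sqrt n}\sum_i\psi(W_i)+\frac1{\sqrt n}\sum_i e(O_i)+o_p(1).
\end{equation}
The first sum is the sampling error of the oracle estimator, which uses the original data. The second is the perturbation error. The kernel $P$ fixes the law of each of its terms, but it does not fix the variance of their sum.

To account for the cost of dependence, define the \emph{leakage}
\[
L_n(F)=\sum_{i=1}^n I\big(Y_i;\,Y^*_{-i}\mid X_{1:n},Y_{-i},Y_i^*\big),
\]
where $I$ denotes mutual information in nats and the subscript $-i$ omits record $i$. Consider an intruder who knows everything except $Y_i$. The $i$th term is what the file tells this intruder beyond what independent PRAM would tell. Independent PRAM has $L_n=0$. Note that $L_n$ is a total over the file, so bounded leakage means $O(1/n)$ nats per person on average.

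We use the usual local alternatives
\[
dF_{n,h}=(1+h\T\sigma/\sqrt n)\,dF_0,
\]
where $\sigma$ is any bounded vector function of $W$ with $E\sigma=0$ and $E\sigma\sigma\T=I$. By (C1) and the implicit function theorem, $\sqrt n\{\beta(F_{n,h})-\beta_0\}\to E(\psi\sigma\T)h$ uniformly for bounded $h$.

A scheme is \emph{stable} at $F_0$ if $n^{-1}\sum_ig(O_i)\to Eg$ in probability under $F_{n,h}$, for all $\sigma$, $h$ and bounded measurable $g$. In words, the realized transition frequencies agree with $P$. A scheme has \emph{level} $\Lambda$ at $F_0$ if it is stable and
\[
\limsup_n\sup_{|h|\le R}L_n(F_{n,h})\le\Lambda\quad\text{for all }\sigma\text{ and }R.
\]

Call $P$ \emph{complete} at $F_0$ if the only square-integrable $g(X,Y^*)$ with $Pg=0$ almost surely is zero. This holds when $P$ is an invertible matrix and every class has positive probability given $X$, almost surely. For complete kernels, stability is automatic at every finite level (Lemma~\ref{le:stable}). The leakage is then the only restriction on the dependence.

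\section{Towards Efficient Estimation: A Balanced Approach}\label{sec:three}

\subsection{Same Margins, Better Noise}

A \emph{balance function} is a bounded vector function $a(x,y,y^*)$ with $Pa=0$ identically. Fix the input, and let $\Eo$ denote expectation under independent PRAM. Put
\[
\xi=\frac1{\sqrt n}\sum_ia(O_i),\qquad w(\xi)=\exp(-|\xi|^2/2),\qquad r=\frac{w(\xi)}{\Eo w(\xi)}.
\]
The density $r$ favors outputs in which the errors cancel. It also disturbs the $i$th margin, by the relative amount $\omega_i(y^*)=\Eo(r\mid Y_i^*=y^*)-1$. We cancel this disturbance exactly. For $\delta\in(0,1]$, define a density with respect to independent PRAM by
\begin{equation}\label{eq:q}
q=(1-\delta)r+\delta\wt r,\qquad \wt r=\prod_{i=1}^n\Big\{1-\frac{1-\delta}{\delta}\,\omega_i(Y_i^*)\Big\}.
\end{equation}
For large $n$ this is a mechanism (Lemma~\ref{le:mech}).

Let $C_a=Eaa\T$ and $\Sigma_a=C_a(I+C_a)^{-1}$. As $n\to\infty$ and then $\delta\to0$, the perturbation variance and the leakage are governed by
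\begin{equation}\label{eq:pair}
\begin{split}
\Delta(a)&=Eee\T-E(ea\T)(I+C_a)^{-1}E(ae\T),\\
\ell(a)&=\tfrac12\tr\big[\Sigma_a\,E\var(a\mid X,Y^*)\big].
\end{split}
\end{equation}

\subsection{A Model-Agnostic Mechanism}\label{sec:scheme}

The best $a$ depends on $F_0$, so we select it from the data. Fix countable algebras that generate the $\sigma$-fields of $(x,y,y^*)$ and of $(x,y^*)$. Call a finite rational linear combination of their indicators \emph{simple}. Enumerate all pairs $(a_j,c_j)$ in which $a_j=g-Pg$ for a vector $g$ of simple functions, and $c_j$ is a vector of the same length of simple functions of $(x,y^*)$. Take $a_1=0$. For any law $F$, with all moments taken under $F\otimes P$, set
\[
\bar\ell_F(j)=\tfrac12\tr\big[\Sigma_{a_j}E_F\{(a_j-c_j)(a_j-c_j)\T\}\big]\ \ge\ \ell_F(a_j).
\]
Given $0<\Lambda<\infty$ and an integer $k$, proceed in three steps.
\begin{enumerate}
\item Form $\lfloor n^{3/4}\rfloor$ fixed disjoint groups of $\lfloor n^{1/4}\rfloor$ original records. Each group uses its empirical law $\check F$ to compute plug-in estimates of $\beta_0$, $\Omega$, $e$ and then $\Delta(a_j)$. It votes for the $j\le k$ with the smallest estimated $\tr\Delta(a_j)$ subject to $\bar\ell_{\check F}(j)\le\Lambda$. It votes for $1$ if an estimate is undefined.
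\item With probability $1-n^{-1/8}$, let $\Theta$ be the vote of a uniformly chosen group. Otherwise, draw $\Theta$ uniformly from $\{1,\dots,k\}$.
\item Release all $n$ records by \eqref{eq:q}, with $a=a_\Theta$ and $\delta=1/k$.
\end{enumerate}
We call this \emph{balanced PRAM}. We let $k=k_n\to\infty$ slowly, at a rate specified in Section~\ref{sec:upper} that does not depend on $F_0$.

\subsection{Theoretical Results}

\paragraph{Information Operator}
On $L^2(F_0)$, define $\I f=P\{E(f\mid X,Y^*)\}$. This operator is self-adjoint, with $0\le\I\le1$. For categorical $Y$, it acts at each $x$ as a finite matrix. For $t>0$ and a positive definite $d\times d$ matrix $G$, put
\[
M(t)=E\big[\psi\,\{(1-\I)(\I^2+t^2)^{-1}\psi\}\T\big],\qquad
\Phi(G)=\frac1\pi\int_0^\infty\log\det\{I+GM(t)\}\,dt.
\]
The efficiency loss at level $\Lambda$ is
\begin{equation}\label{eq:rho}
\rho(\Lambda)=\sup_{\lambda>0}\,2\lambda\{\Phi(I/\lambda)-\Lambda\}.
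\end{equation}

Let $\tau=\tr[\{E\var(\psi\mid X,Y^*)\}^{1/2}]$. Since $M(t)\preceq t^{-2}E\var(\psi\mid X,Y^*)$, identity \eqref{eq:logdet} below gives $0\le\Phi(I/\lambda)\le\tau/\sqrt\lambda$. Suppose that $\tau>0$ and $\Lambda>0$. The objective in \eqref{eq:rho} is then strictly concave and is positive for small $\lambda$. It tends to $0$ as $\lambda\to0$ and to $-\infty$ as $\lambda\to\infty$. It therefore has a unique maximizer $\lambda_*$, and we set
\[
\Delta_\Lambda=2\nabla\Phi(I/\lambda_*)=\frac{2\lambda_*}{\pi}\int_0^\infty M(t)\{\lambda_*I+M(t)\}^{-1}dt.
\]
The first-order condition gives $\tr\Delta_\Lambda=\rho(\Lambda)$. If $\tau=0$, set $\Delta_\Lambda=0$.

\paragraph{Semiparametric Efficiency}
For a scheme and any estimators $\wt\beta_n(X_{1:n},Y^*_{1:n})$, define the local asymptotic risk
\[
\mathcal R=\sup_{\sigma,\,R,\,c}\ \liminf_{n\to\infty}\ \sup_{|h|\le R}E_{n,h}\min\big\{n|\wt\beta_n-\beta(F_{n,h})|^2,\ c\big\}.
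\]

\begin{theorem}\label{th:main}
Let $P$ be any kernel, assume (C1), and let $0\le\Lambda<\infty$. For every scheme of level $\Lambda$ at $F_0$ and every sequence of estimators,
\[
\mathcal R\ \ge\ E|\psi|^2+\rho(\Lambda).
\]
\end{theorem}

\begin{proposition}\label{pr:attain}
Let $0<\Lambda<\infty$. Balanced PRAM satisfies $\limsup_n\sup_FL_n(F)\le\Lambda$, where the supremum is over all laws. At every $F_0$ satisfying (C1) and (C2), it is stable, and
\[
\sqrt n\{\wh\beta-\beta(F_{n,h_n})\}\xrightarrow{d}\mathrm{Norm}\big(0,\ E\psi\psi\T+\Delta_\Lambda\big)
\]
under $F_{n,h_n}$, for every $\sigma$ and bounded sequence $h_n$. Hence it attains the bound of Theorem~\ref{th:main}.
\end{proposition}

\begin{remark}[The Known Bound Is the Case $\Lambda=0$]\label{re:zero}
By monotone convergence and the spectral theorem, $E|\psi|^2+\rho(0)=E|\I^{-1/2}\psi|^2$. The right side is infinite unless every component of $\psi$ is in the range of $\I^{1/2}$. This is the classical bound for independent perturbations. If $P$ is complete and a square-integrable corrected score exists, it equals $\tr\{\Omega^{-1}E(\phi\phi\T)(\Omega^{-1})\T\}$, the bound of Tian and Zhao; see \eqref{eq:MA}.
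\end{remark}

\begin{remark}[Efficiency Loss Compared to the Oracle]
If $\tau>0$, every $\Lambda>0$ gives a strict gain, because $\rho(\Lambda)$ is finite and $\rho(\Lambda)\le\rho(0)-2\lambda_*\Lambda$. Moreover,
\[
\rho(\Lambda)\le\frac{\tau^2}{2\Lambda}\le\frac{d\,E|\psi|^2}{2\Lambda}.
\]
The last expression does not involve $P$. In contrast, $\rho(0)$ can be arbitrarily large when $P$ is nearly singular.
\end{remark}

\paragraph{Differential Privacy}
Mutual information is an average, so we also give a worst-case statement. A mechanism is \emph{$\varepsilon$-private} if $Q_n(\cdot\mid x,y)\le \exp(\varepsilon)\,Q_n(\cdot\mid x,y')$ whenever $y$ and $y'$ differ in one record. The same term applies to $P$, with $n=1$. Randomized response with parameter $\varepsilon>0$ is the $K\times K$ transition matrix whose diagonal entries are proportional to $\exp(\varepsilon)$ and whose other entries are proportional to $1$.

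\begin{theorem}\label{th:dp}
Let $\alpha_n\ge0$.
\begin{enumerate}
\item[(a)] Let $P$ be randomized response with parameter $\varepsilon$. Assume (C1) and that every class has positive probability given $X$, almost surely. If $\sqrt n\alpha_n\to0$, then every $(\varepsilon+\alpha_n)$-private scheme and all estimators satisfy $\mathcal R\ge\tr\{\Omega^{-1}E(\phi\phi\T)(\Omega^{-1})\T\}$.
\item[(b)] Let $P$ be any $\varepsilon$-private kernel. If $\sqrt n\alpha_n\to\infty$, there is an $(\varepsilon+\alpha_n)$-private scheme, depending only on $P$ and $(\alpha_n)$, with the following property. For all $U$, $\phi$ and $F_0$ satisfying (C1) and (C2), the limit law in Proposition~\ref{pr:attain} is the oracle law $\mathrm{Norm}(0,E\psi\psi\T)$.
\end{enumerate}
\end{theorem}

\section{Numerical Illustration}\label{sec:four}

Suppose that $d=1$ and $\I\psi=\iota\psi$ with $0<\iota<1$. This holds for a binary proportion without covariates. Then $\Phi(1/\lambda)=\{\iota^2+(1-\iota)E\psi^2/\lambda\}^{1/2}-\iota$, and maximizing in \eqref{eq:rho} gives
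\[
\rho(\Lambda)=\frac{1-\iota}{\iota}\,E\psi^2\,\Big[1+\frac\Lambda\iota-\Big\{\Big(1+\frac\Lambda\iota\Big)^2-1\Big\}^{1/2}\Big].
\]
Take $\Pr(Y=1)=1/2$, and let each value be retained with probability $p$. Then $\iota=(2p-1)^2$. The table gives the optimal asymptotic variance, computed from this formula.
\begin{center}
\begin{tabular}{cccccc}
\hline
$p$ & $\Lambda=0$ & $\Lambda=0.1$ & $\Lambda=1$ & $\Lambda=10$ & Oracle\\ \hline
0.75 & 1.000 & 0.565 & 0.326 & 0.259 & 0.250\\
0.85 & 0.510 & 0.389 & 0.294 & 0.256 & 0.250\\
0.95 & 0.309 & 0.286 & 0.264 & 0.252 & 0.250\\ \hline
\end{tabular}
\end{center}
At $p=0.75$, independent PRAM already discloses about $0.13n$ nats. One further nat, spread over the entire file, removes about $90\%$ of the efficiency loss.

\section{Concluding Remarks}\label{sec:five}

The efficiency bound for independent PRAM is one endpoint of the curve \eqref{eq:rho}. The agency can reach every other point on this curve without changing the published transition law or the analyst's estimator.

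The results have three limitations. First, the gain requires a curator who holds the original file. Second, the construction is asymptotic and its list of balance functions grows slowly, so we make no finite-sample claim about its accuracy. Third, attainment uses a corrected score. Without one, Theorem~\ref{th:main} still holds and its bound is finite for $\Lambda>0$, but we have not proved that it is attained.

\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Materials}

\section{Preliminaries}

For a positive semidefinite matrix $J$ and a conformable matrix $K$,
\begin{equation}\label{eq:logdet}
\tr\{(J^2+K\T K)^{1/2}-J\}=\frac1\pi\int_0^\infty\log\det\{I+K(J^2+t^2I)^{-1}K\T\}\,dt.
\end{equation}
Indeed, the determinant equals $\det(J^2+K\T K+t^2I)/\det(J^2+t^2I)$, and $\int_0^\infty\log\{(t^2+u^2)/(t^2+v^2)\}dt=\pi(u-v)$ for $u,v\ge0$.

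Let $\mathcal G_i$ be the $\sigma$-field generated by $(X_{1:n},Y_{-i},Y^*_{1:n})$. The marginal constraint makes $O_i$ independent of $W_{-i}$. Hence
\begin{equation}\label{eq:kl}
L_n(F)=\sum_iE\kappa_i,\qquad \kappa_i=\mathrm{KL}\big\{\mathrm{Law}(Y_i\mid\mathcal G_i)\,\big\|\,F(\cdot\mid X_i,Y_i^*)\big\},
\end{equation}
where $F(\cdot\mid x,y^*)$ is the conditional law of $Y$ under $F\otimes P$.

For bounded $g$, Bayes' formula gives, uniformly for bounded $h$,
\begin{equation}\label{eq:bayes}
E_{n,h}(g\mid X,Y^*)=E(g\mid X,Y^*)+n^{-1/2}\cov(g,\sigma\mid X,Y^*)h+O(n^{-1}).
\end{equation}

\begin{lemma}\label{le:stable}
If $P$ is complete at $F_0$ and $L_n(F_{n,h})=o(n)$ for all $\sigma$ and $h$, then the scheme is stable at $F_0$.
\end{lemma}

\begin{proof}
For bounded $g$, let $b_i=g(O_i)-E_{n,h}(g\mid X_i,Y_i^*)$ and $\bar b=n^{-1}\sum_ib_i$. The variable $\bar b-b_i/n$ is bounded and $\mathcal G_i$-measurable. Pinsker's inequality gives $|E_{n,h}(b_i\mid\mathcal G_i)|\le C\sqrt{\kappa_i}$. Thus
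\[
E_{n,h}\bar b^2=n^{-1}\sum_iE_{n,h}(\bar b\,b_i)\le C/n+C(L_n/n)^{1/2}\to0.
\]
By \eqref{eq:bayes}, the law of large numbers holds for $g-E(g\mid X,Y^*)$. It also holds for bounded functions of $W$.

A function orthogonal to both families is a function of $(X,Y^*)$ that is annihilated by $P$, so it is zero. The two families therefore span a dense subspace of $L^2(F_0\otimes P)$. For large $n$, each $O_i$ has density at most $2$ with respect to $F_0\otimes P$. The law of large numbers therefore passes to $L^1$ limits.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:lower}

Assume that $\mathcal R<\infty$. Let $\mathcal H$ be the Hilbert space obtained from $L^2(F_0)$, by removing null vectors and completing, under
\[
[f,g]=E\cov(f,g\mid X,Y^*)=E\{f\,(1-\I)g\}.
\]
The operator $\I$ induces a self-adjoint operator on $\mathcal H$, again with $0\le\I\le1$. Choose an orthonormal basis $s_1,s_2,\dots$ of $\mathcal H$ consisting of bounded functions, and put $s=(s_1,\dots,s_m)\T$. If $\mathcal H=\{0\}$, then $\rho=0$, and the argument below applies with $m=0$. Define
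\[
b=s-E(s\mid X,Y^*),\qquad f=Pb=s-\I s,\qquad J=E\{(\I s)f\T\},\qquad K=E(\psi f\T).
\]
Then $Ebb\T=I$ and $Ef=0$. The matrix $J$ represents the compression of $\I$ to the span of $s$ in $\mathcal H$.

Take any $\sigma$ whose span contains the components of $f$, and put $\psi'=E(\psi\sigma\T)\sigma$. Define
\[
S=\frac1{\sqrt n}\sum_i\sigma(W_i)-h,\qquad
\eta=\frac1{\sqrt n}\sum_i(b-f)(O_i),
\]
\[
V=\sqrt n(\wt\beta_n-\beta_0)-\frac1{\sqrt n}\sum_i\psi'(W_i),\qquad \zeta=(\eta\T,V\T)\T.
\]
The statistic $\zeta$ does not involve $h$. Uniformly for bounded $h$,
\begin{equation}\label{eq:err}
\sqrt n\{\wt\beta_n-\beta(F_{n,h})\}=V+E(\psi\sigma\T)S+o(1).
\end{equation}
Fix a smooth density $p_1$ supported in the unit ball. For $R\ge1$, draw $h$ from the density $p_R\propto p_1(\cdot/R)$. Let $\mathbb E$ denote expectation over both $h$ and the data.

\paragraph{Step 1: integration by parts in $h$.}
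The mechanism does not depend on $h$. The score of $O_{1:n}$ is therefore $n^{-1/2}\sum_i\sigma(W_i)/\{1+h\T\sigma(W_i)/\sqrt n\}$. It differs from $S$ by a centered sum of independent terms with total variance $O(1/n)$. Integrating by parts against $p_R$ gives, for every bounded vector statistic $B(O_{1:n})$,
\begin{equation}\label{eq:parts}
|\mathbb E(B\T S)|\le\|B\|_\infty\{c_0/R+o(1)\},\qquad c_0=\int|\nabla p_1|.
\end{equation}

\paragraph{Step 2: a Stein inequality.}
Let $\gamma$ be the bounded function of $W$ obtained by stacking $\I s$ and $-\psi'$. Since $f$ lies in the span of $\sigma$,
\[
\Gamma:=E(\gamma b\T)=\begin{pmatrix}J\\-K\end{pmatrix}.
\]
Let $T:\mathbb R^{m+d}\to\mathbb R^m$ be smooth and bounded, with bounded first and second derivatives. We claim that
\begin{equation}\label{eq:stein}
\limsup_n\mathbb E\big[T(\zeta)\T\eta-\tfrac12|T(\zeta)|^2-\tr\{\nabla T(\zeta)\Gamma\}\big]\le\Lambda+c_1\|T\|_\infty/R,
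\end{equation}
where $c_1$ does not depend on $R$ or $T$.

Put $b_i^h=s(W_i)-E_{n,h}(s\mid X_i,Y_i^*)$ and $T_i=T\{\zeta-n^{-1/2}\gamma(W_i)\}$. Because $b-f=\I s-E(s\mid X,Y^*)$, the variable $T_i$ is $\mathcal G_i$-measurable. Recall the entropy inequality $\int g\,d\mu\le\mathrm{KL}(\mu\|\mu')+\log\int\exp(g)\,d\mu'$. Apply it to the two laws in \eqref{eq:kl}. Under the second law, $b_i^h$ is bounded and centered. Therefore
\[
n^{-1/2}E_{n,h}(T_i\T b_i^h\mid\mathcal G_i)\le\kappa_i+\frac1{2n}T_i\T\var(s\mid X_i,Y_i^*)T_i+O(n^{-3/2}).
\]
We have $T_i=T(\zeta)+O(n^{-1/2})$. By stability, $n^{-1}\sum_i\var(s\mid X_i,Y_i^*)\to I$ in $L^1$ for each $h$. By bounded convergence, this also holds under $\mathbb E$. Summing over $i$ gives
\begin{equation}\label{eq:dv}
n^{-1/2}\sum_i\mathbb E(T_i\T b_i^h)\le\Lambda+\tfrac12\mathbb E|T(\zeta)|^2+o(1).
\end{equation}

Next, $T(\zeta)-T_i=n^{-1/2}\nabla T(\zeta)\gamma(W_i)+O(1/n)$. Stability and \eqref{eq:bayes} give
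\[
n^{-1/2}\sum_i\mathbb E[\{T(\zeta)-T_i\}\T b_i^h]=\mathbb E\tr\{\nabla T(\zeta)\Gamma\}+o(1).
\]
Finally, $E\cov(s,\sigma\mid X,Y^*)=E(f\sigma\T)$ and $f=E(f\sigma\T)\sigma$. Stability and \eqref{eq:bayes} therefore also give
\[
n^{-1/2}\sum_ib_i^h=\eta+E(f\sigma\T)S+o_{L^1}(1).
\]
Combine the last three displays, and bound the term containing $S$ by \eqref{eq:parts}. This proves \eqref{eq:stein}.

\paragraph{Step 3: passage to a limit.}
Fix $R$. By \eqref{eq:err}, there are $n_k\to\infty$ along which
\[
\mathbb E\min\{|V+E(\psi\sigma\T)S|^2,k\}\le\mathcal R+1/k.
\]
The vector $S$ is bounded in $L^2$ and asymptotically standard normal. Hence $V$ is tight along $n_k$. Taking $T=\eta/(1+|\eta|^2)^{1/2}$ in \eqref{eq:stein} bounds $\limsup_n\mathbb E|\eta|$ by a constant that does not depend on $R\ge1$.

Take a subsequential weak limit of $(S,\eta,V)$ for each $R$. These limits form a tight family, by the same moment bounds. Take a further weak limit along some $R\to\infty$, and keep the same letters for it. In this limit:
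\begin{itemize}
\item $S$ is standard normal, and $E|V+E(\psi\sigma\T)S|^2\le\mathcal R$;
\item $E(S\mid V)=0$, by \eqref{eq:parts} applied to bounded continuous functions of $V$;
\item \eqref{eq:stein} holds with right side $\Lambda$ for every smooth compactly supported $T$.
\end{itemize}
The first two facts give
\begin{equation}\label{eq:split}
\mathcal R\ge E|\psi'|^2+E|V|^2.
\end{equation}

\paragraph{Step 4: choice of the test function.}
Fix $\lambda>0$. Take a polar decomposition
\[
\begin{pmatrix}J\\-K/\sqrt\lambda\end{pmatrix}=H\,(J^2+K\T K/\lambda)^{1/2},\qquad H\T H=I,
\]
and define the linear map
\[
T_0(\zeta)=\eta-H\T\begin{pmatrix}\eta\\V/\sqrt\lambda\end{pmatrix}.
\]
Then $-\nabla T_0\,\Gamma=(J^2+K\T K/\lambda)^{1/2}-J$. Since $H\T$ is a contraction,
\[
T_0\T\eta-\tfrac12|T_0|^2=\tfrac12\big(|\eta|^2-|\eta-T_0|^2\big)\ge-\frac{|V|^2}{2\lambda}.
\]
Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near zero. Put $T=\chi(\zeta/k)T_0$. Because $\chi^2\le\chi$, we still have $T\T\eta-\frac12|T|^2\ge-|V|^2/(2\lambda)$. Also, $\nabla T$ is bounded uniformly in $k$ and tends to $\nabla T_0$. Letting $k\to\infty$ in the limiting form of \eqref{eq:stein} gives
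\[
\frac{E|V|^2}{2\lambda}+\Lambda\ge\tr\{(J^2+K\T K/\lambda)^{1/2}-J\}.
\]

The matrices $J$ and $K$ do not depend on $\sigma$. Enlarge $\sigma$ so that $\psi'\to\psi$ in $L^2$. By \eqref{eq:split} and \eqref{eq:logdet},
\[
\mathcal R\ge E|\psi|^2+2\lambda\Big[\frac1\pi\int_0^\infty\log\det\{I+\lambda^{-1}K(J^2+t^2I)^{-1}K\T\}\,dt-\Lambda\Big].
\]
As $m$ increases to $\dim\mathcal H$, the compressions of $\I$ converge strongly to $\I$. The entries of $K$ are the coordinates of $\psi$ in $\mathcal H$. Hence $K(J^2+t^2I)^{-1}K\T\to M(t)$ for each $t>0$. Apply Fatou's lemma and take the supremum over $\lambda$. \qed

\section{The Optimal Balance Function}

Let $\mathcal N=\{g\in L^2(F_0\otimes P):Pg=0\}$. The orthogonal projection onto $\mathcal N$ is $\Pi g=g-Pg$. Put $\Pi'g=g-E(g\mid X,Y^*)$, and let $A=\Pi\Pi'\Pi$ act on $\mathcal N$.

For $f\in L^2(F_0)$ we have $\Pi\Pi'f=\I f-E(f\mid X,Y^*)$, and so $\Pi'\Pi\Pi'f=\Pi'\I f$. Also $\Pi'e=-\Pi'\psi$, because $e+\psi$ is a function of $(X,Y^*)$. It follows that
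\[
E\{e(A^{j+1}e)\T\}=E[\psi\{(1-\I)\I^j\psi\}\T],\qquad j\ge0.
\]
Polynomial approximation on $[0,1]$ now gives
\begin{equation}\label{eq:MA}
M(t)=E\big[e\,\{A(A^2+t^2)^{-1}e\}\T\big].
\end{equation}
If $P$ is complete, then $A$ is injective on $\mathcal N$. In that case $\rho(0)=(2/\pi)\int_0^\infty\tr M(t)\,dt=E|e|^2$, as stated in Remark~\ref{re:zero}.

\begin{lemma}\label{le:opt}
Let $0<\Lambda<\infty$.
\begin{enumerate}
\item[(a)] For every positive definite $G$, $\ \inf_a[\frac12\tr\{G\Delta(a)\}+\ell(a)]=\Phi(G)$.
\item[(b)] $\inf\{\tr\Delta(a):\ell(a)<\Lambda\}\le\rho(\Lambda)$.
\item[(c)] Along any sequence with $\limsup\ell(a)\le\Lambda$ and $\limsup\tr\Delta(a)\le\rho(\Lambda)$, we have $\Delta(a)\to\Delta_\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose an orthonormal basis of $\mathcal N$ consisting of balance functions, and let $u$ be the vector of its first $m$ elements. Put $A_m=E\var(u\mid X,Y^*)$ and $B_m=E(eu\T)$. For $a=Lu$, set $\Sigma=(I+L\T L)^{-1}$. Every $\Sigma$ with $0\prec\Sigma\preceq I$ arises in this way, and \eqref{eq:pair} becomes
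\begin{equation}\label{eq:sigma}
\Delta(a)=Eee\T-B_mB_m\T+B_m\Sigma B_m\T,\qquad \ell(a)=\tfrac12\tr\{A_m(\Sigma^{-1}-2I+\Sigma)\}.
\end{equation}

Replace $A_m$ by $\wt A=A_m+\epsilon I$ with $0<\epsilon\le1$, which can only increase the objective. The objective is convex in $\Sigma\succ0$, and its stationarity equation is $\Sigma^{-1}\wt A\Sigma^{-1}=\wt A+B_m\T GB_m$. The solution is
\[
\Sigma^{-1}=\wt A^{-1/2}N\wt A^{-1/2},\qquad N=\big(\wt A^2+\wt A^{1/2}B_m\T GB_m\wt A^{1/2}\big)^{1/2}.
\]
The matrix square root is monotone, so $N\succeq\wt A$ and $\Sigma\preceq I$. The minimum is $\frac12\tr\{G(Eee\T-B_mB_m\T)\}+\tr(N-\wt A)$. By \eqref{eq:logdet},
\[
\tr(N-\wt A)=\frac1\pi\int_0^\infty\log\det\{I+GB_m\wt A(\wt A^2+t^2I)^{-1}B_m\T\}\,dt.
\]

Let $m$ increase to $\dim\mathcal N$ and let $\epsilon\to0$. Then $B_mB_m\T\to Eee\T$. By strong convergence and \eqref{eq:MA}, the integrand tends to $\log\det\{I+GM(t)\}$. It is dominated by the integrable function $d\log\{1+C\min(t^{-1},t^{-2})\}$. The minimum therefore tends to $\Phi(G)$, which proves ``$\le$''.

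For ``$\ge$'', fix $a$ and choose the basis so that an initial segment spans the components of $a$. The regularization adds $\frac\epsilon2\tr(\Sigma^{-1}-2I+\Sigma)$ to its objective. This trace is constant for large $m$, so the added term tends to zero.

(b) Fix the basis. The sets of admissible $\Sigma$ are convex, and they are nested in $m$ when we append identity blocks. In \eqref{eq:sigma}, $\tr\Delta$ is affine and $\ell$ is convex. The point $\Sigma=I$ has $\ell=0<\Lambda$. By the Lagrange multiplier theorem under Slater's condition, the constrained infimum over this family equals $\inf\{\tr\Delta+2\lambda(\ell-\Lambda)\}$ for some $\lambda\ge0$. If $\lambda>0$, this is $2\lambda\{\Phi(I/\lambda)-\Lambda\}\le\rho(\Lambda)$, by the proof of (a). If $\lambda=0$, it is $0\le\rho(\Lambda)$.

(c) Since $0\preceq\Delta(a)\preceq Eee\T$, it suffices to identify every limit point $\bar\Delta$. If $\tau=0$, then $\tr\bar\Delta\le\rho(\Lambda)=0$. Otherwise, (a) gives $\frac12\tr(G\bar\Delta)+\Lambda-\Phi(G)\ge0$ for all $G\succ0$. Equality holds at $G=I/\lambda_*$, because $\tr\bar\Delta\le\rho(\Lambda)$. The gradient vanishes there, so $\bar\Delta=2\nabla\Phi(I/\lambda_*)$. Differentiation under the integral is justified because, locally in $G$, the gradient of the integrand is bounded by $C\min(1,t^{-2})$.
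\end{proof}

\section{Proof of Proposition~\ref{pr:attain}}\label{sec:upper}

We use Lindeberg's replacement bound in the following form. Let $g$ have bounded derivatives up to order three, and let $Z_i$ be independent centered vectors. Then $Eg(\sum_iZ_i)$ differs from its value for a centered Gaussian vector with the same covariance by at most $C\sum_iE|Z_i|^{2+\nu}$, for $0<\nu\le1$.

\begin{lemma}\label{le:mech}
Fix $a$ and $\delta$. There are $n_0$ and $C$, not depending on the input, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] Formula \eqref{eq:q} defines a mechanism, and $1/C\le q\le C$.
\item[(b)] Let $q'$ be the density at the same output after $y_j$ is changed to $y_j'$. Then
\[
\log q'-\log q=n^{-1/2}D\T\{a(x_j,y_j',Y_j^*)-a(x_j,y_j,Y_j^*)\}+R_j,
\]
where $D=-(1-\delta)r\xi/q$. Moreover, $|D|\le C$, $|R_j|\le Cn^{-1/2}$ and $\Eo(R_j^2\mid Y_j^*)\le Cn^{-2}$.
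\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Jensen's inequality, $\Eo w(\xi)\ge\exp(-\|a\|_\infty^2/2)$. Write $a^i(z)=a(x_i,y_i,z)$, and let $\xi_{-i}$ omit the $i$th summand of $\xi$. Then $\omega_i(z)=\Eo H_{i,z}(\xi_{-i})/\Eo w(\xi)$, where
\[
H_{i,z}(v)=w\{v+a^i(z)/\sqrt n\}-\int w\{v+a^i(z')/\sqrt n\}P(dz'\mid y_i).
\]
Since $Pa=0$, Taylor's formula gives $H_{i,z}(v)=n^{-1/2}\nabla w(v)\T a^i(z)+O(1/n)$. The function $\nabla w$ is odd, so it has mean zero under every centered Gaussian law. The replacement bound gives $\Eo\nabla w(\xi_{-i})=O(n^{-1/2})$. Hence $\omega_i=O(1/n)$ uniformly.

For large $n$, it follows that $\wt r$ and $q$ lie between positive constants. Each $\omega_i(Y_i^*)$ is centered under $\Eo$, so
\[
\Eo(q\mid Y_i^*)=(1-\delta)(1+\omega_i)+\delta-(1-\delta)\omega_i=1.
\]
Thus $q$ is a density with exactly the required margins.

(b) Changing $y_j$ replaces one centered summand of size $O(n^{-1/2})$ by another. This changes the expectation of a smooth function of the sum by at most $C/n$ times a bound on its second derivatives. Thus $\Eo w(\xi)$ changes by $O(1/n)$, and
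\[
r'-r=-n^{-1/2}r\,\xi\T\{a(x_j,y_j',Y_j^*)-a(x_j,y_j,Y_j^*)\}+O(1/n).
\]
The second derivatives of $H_{i,z}$ are $O(n^{-1/2})$. Therefore $\omega_i'-\omega_i=O(n^{-3/2})$ for $i\ne j$, while $\omega_j'-\omega_j=O(1/n)$. This gives
\[
\log\wt r'-\log\wt r=-\frac{1-\delta}\delta\sum_{i\ne j}(\omega_i'-\omega_i)(Y_i^*)+O(1/n).
\]
Under $\Eo$, the summands are centered, independent of each other, and independent of $Y_j^*$. The sum is thus uniformly $O(n^{-1/2})$ and has conditional second moment $O(n^{-2})$. Finally, use $\log q'-\log q=(q'-q)/q+O(1/n)$.
\end{proof}

Below, $C_k$ denotes constants that depend only on $k$ and on the first $k$ pairs in the list of Section~\ref{sec:scheme}. Finitely many such constants occur for each $k$. Choose $k_n\to\infty$ so slowly that all of them are at most $\log n$, and so that Lemma~\ref{le:mech} applies to $a_1,\dots,a_{k_n}$ with $\delta=1/k_n$. Use independent PRAM for the finitely many $n$ at which no $k$ qualifies. Then $C_{k_n}n^{-c}\to0$ for every $c>0$.

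\paragraph{Margins and stability.}
For each input, balanced PRAM is a mixture of laws with the required margins, so it is a mechanism. Its density with respect to independent PRAM is at most $C_k$. For bounded $g$, the $L^1$ error of $n^{-1}\sum_ig(O_i)$ is therefore $O(C_kn^{-1/2})$. This proves stability.

\paragraph{Leakage.}
Let $p_\theta$ be the probability that $\Theta=\theta$ given the input, and let $q_\theta$ be the corresponding density. We have $p_\theta\ge n^{-1/8}/k$, and one record affects at most one vote. Changing one record thus changes $\log p_\theta$ by at most $C_kn^{-5/8}$.

Revealing $\Theta$ together with $Y^*_{-j}$ can only increase the $j$th term of $L_n(F)$. Given $\mathcal G_j$ and $\Theta=\theta$, the law of $Y_j$ is $F(\cdot\mid X_j,Y_j^*)$ tilted by $p_\theta q_\theta$, viewed as a function of $y_j$. If a law $\mu$ is tilted by $\exp(g)$ with $|g|\le\epsilon\le1$, its divergence from $\mu$ is $\frac12\var_\mu(g)+O(\epsilon^3)$. Insert Lemma~\ref{le:mech}(b), and bound the cross terms by the Cauchy--Schwarz inequality. Uniformly in $F$, this gives
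\[
L_n(F)\le\frac12\sum_{\theta\le k}E_F\big[p_\theta\,\Eo(q_\theta D_\theta\T\bar B_\theta D_\theta)\big]+C_kn^{-1/8},
\]
where $\bar B_\theta=n^{-1}\sum_j\var_F(a_\theta\mid X_j,Y_j^*)$.

Since $q\ge(1-\delta)r$, we have $qD\T\bar BD\le r\,\xi\T\bar B\xi$, and $r|\xi|^2\le C_k$. Under independent PRAM, $\bar B_\theta$ is within $C_kn^{-1/2}$ of its mean in $L^1$. By the replacement bound, $\Eo(r\xi\xi\T)$ is within $C_kn^{-1/2}$ of $\bar C(I+\bar C)^{-1}$, where $\bar C=n^{-1}\sum_iP(a_\theta a_\theta\T)(W_i)$. In turn, $\bar C$ is within $C_kn^{-1/2}$ of $E_Fa_\theta a_\theta\T$ in $L^1$. Hence
\[
L_n(F)\le E_F\,\ell_F(a_\Theta)+C_kn^{-1/8}.
\]

Each $\bar\ell_F(j)$ is a Lipschitz function of finitely many means of bounded functions. For a group of size $\lfloor n^{1/4}\rfloor$, it follows that $E_F\max_{j\le k}|\bar\ell_{\check F}(j)-\bar\ell_F(j)|\le C_kn^{-1/8}$. Every vote satisfies $\bar\ell_{\check F}\le\Lambda$, and the uniform draw has probability $n^{-1/8}$. Therefore
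\begin{equation}\label{eq:feasible}
E_F\{\ell_F(a_\Theta)-\Lambda\}_+\le C_kn^{-1/8}.
\end{equation}
This proves $\limsup_n\sup_FL_n(F)\le\Lambda$.

\paragraph{The selected variance.}
Now work under $F_0$. Completing the square gives
\begin{equation}\label{eq:ridge}
\tr\Delta(a)=\min_B\big\{E|e-Ba|^2+\tr(BB\T)\big\}.
\end{equation}
Under any law, $\{\tr\Delta(a)\}^{1/2}$ is therefore $1$-Lipschitz in $e$ for the $L^2$ norm, whatever $a$ is.

By (C1), a group's estimates of $\beta_0$ and $\Omega$ are consistent. By (C1) and (C2), its estimate $\check e$ satisfies $\|\check e-e\|_{L^2(\check F\otimes P)}\to0$ in probability. We may thus replace $\check e$ by $e$, uniformly in $j$. The empirical version of $Eee\T$ is consistent and does not involve $j$. The other term in \eqref{eq:pair} is estimated with error $O_p(C_kn^{-1/8})$, by Chebyshev's inequality. So $\tr\Delta(a_j)$ is estimated consistently, uniformly in $j\le k_n$.

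Simple functions are dense in $L^2$ of every law. By Lemma~\ref{le:opt}(b) and continuity, for each $\epsilon>0$ some fixed $j$ has $\bar\ell_{F_0}(j)<\Lambda$ and $\tr\Delta(a_j)<\rho(\Lambda)+\epsilon$. This $j$ is eligible for the chosen group's vote with probability tending to one. Hence $\tr\Delta(a_\Theta)\le\rho(\Lambda)+o_p(1)$. Together with \eqref{eq:feasible} and Lemma~\ref{le:opt}(c), this shows that $\Delta(a_\Theta)\to\Delta_\Lambda$ in probability.

\paragraph{The limit law.}
Put $\bar e=n^{-1/2}\sum_ie(O_i)$ and fix $t\in\mathbb R^d$. Apply the replacement bound to $w(\xi)\exp(\mathrm it\T\bar e)$ and to $w(\xi)$. Tilting a centered Gaussian pair $(\bar e,\xi)$ by $w(\xi)$ leaves $\bar e$ Gaussian, with the covariance displayed in \eqref{eq:pair}. Thus, uniformly in $\theta\le k$,
\[
\Eo\{q_\theta\exp(\mathrm it\T\bar e)\}=\exp\{-t\T\Delta_n(a_\theta)t/2\}+O(\delta)+O_p(C_kn^{-\nu/2}).
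\]
Here $\Delta_n$ is \eqref{eq:pair} computed with the true $e$ and the empirical law of all the original records. As above, $\max_{\theta\le k_n}|\Delta_n(a_\theta)-\Delta(a_\theta)|\to0$ in probability.

The conditional characteristic function of $\bar e$ given $W_{1:n}$ therefore tends in probability to $\exp(-t\T\Delta_\Lambda t/2)$. Consequently, $\bar e$ is asymptotically $\mathrm{Norm}(0,\Delta_\Lambda)$ and asymptotically independent of $n^{-1/2}\sum_i(\psi,\sigma)(W_i)$.

It remains to justify \eqref{eq:expand}. Stability extends to integrable functions because each $O_i$ has law $F_0\otimes P$. By (C2) and compactness, the classes $\{\phi(\cdot;\beta)\}$ and $\{\partial_\beta\phi(\cdot;\beta)\}$ have finite $L^1$ bracketing numbers. Their sample means thus converge uniformly in $\beta$, and $\wh\beta$ is consistent. With probability tending to one, it is an interior minimizer with nonsingular Jacobian, and hence an exact root. A Taylor expansion gives \eqref{eq:expand}.

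This proves the limit law under $F_0$. The likelihood ratio of $O_{1:n}$ under $F_{n,h_n}$ is that of $W_{1:n}$, so Le Cam's third lemma gives the local statement. The truncated loss is bounded and continuous, so $\mathcal R=E|\psi|^2+\tr\Delta_\Lambda$. \qed

\section{Proof of Theorem~\ref{th:dp}}

(a) Fix $i$, $x_{1:n}$, $y_{-i}$ and an output value $j$. Let $\mu_l$ be the conditional law of $Y^*_{-i}$ given $Y_i^*=j$ when $y_i=l$. Privacy gives
\[
P(j\mid j)\,\mu_j\le\exp(\varepsilon+\alpha_n)\,P(j\mid l)\,\mu_l.
\]
For $l\ne j$, this says that $\mu_j\le\exp(\alpha_n)\mu_l$. So every $\mu_l$ is within total variation distance $\alpha_n$ of $\mu_j$.

Let $T$ be bounded and $\mathcal G_i$-measurable. Then $E(T\mid W_{1:n},Y_i^*)$ is within $2\alpha_n\|T\|_\infty$ of a quantity that does not involve $Y_i$. Hence, under any $F$ and for bounded $b$ with $E_F(b\mid X,Y^*)=0$,
\begin{equation}\label{eq:tv}
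|E_F\{T\,b(O_i)\}|\le2\alpha_n\|T\|_\infty\|b\|_\infty.
\end{equation}

The kernel is complete at $F_0$. Using \eqref{eq:tv} in place of Pinsker's inequality in Lemma~\ref{le:stable} shows that the scheme is stable. By \eqref{eq:tv} again, the left side of \eqref{eq:dv} is $O(\sqrt n\alpha_n)=o(1)$. Thus \eqref{eq:dv} holds with $\Lambda=0$. Section~\ref{sec:lower} uses the leakage nowhere else, so $\mathcal R\ge E|\psi|^2+\rho(0)$.

If $\phi$ is square-integrable, \eqref{eq:MA} identifies this with the stated bound. If it is not, then $\rho(0)=\infty$. Indeed, the range of $\I^{1/2}$ is the image under $P$ of the square-integrable functions of $(X,Y^*)$, and $\phi$ is the only solution of $P\phi=U$.

\medskip
(b) Let $u_1,u_2,\dots$ be the scalar balance functions in the list of Section~\ref{sec:scheme}. They are dense in $\mathcal N$ for every $F_0$. Use \eqref{eq:q} with $a^{(k)}=k(u_1,\dots,u_k)\T$ and $\delta=1/k$, without any voting. By \eqref{eq:ridge}, $\Delta(a^{(k)})\to0$ for every $F_0$ and every $e$ with components in $\mathcal N$.

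By Lemma~\ref{le:mech}, changing one $y_j$ changes $\log q$ by at most $C_k/\sqrt n$. Choose $k_n\to\infty$ as in Section~\ref{sec:upper}, now with constants that refer to $a^{(k)}$, and require also that $C_{k_n}\le\sqrt n\alpha_n$. Independent PRAM is $\varepsilon$-private, so the resulting scheme is $(\varepsilon+\alpha_n)$-private. The stability and limit-law arguments of Section~\ref{sec:upper} apply with $\Delta(a^{(k_n)})\to0$ in place of $\Delta(a_\Theta)\to\Delta_\Lambda$. \qed

\end{document}
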